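# Rate-optimal goodness-of-fit tests against multivariate stochastic order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $d$ dimensions the Smirnov statistic for testing $P=P_0$ against stochastically smaller alternatives is the maximum of the empirical process over all lower sets $L$. For every fixed $d\ge2$ we determine, up to constants, how large the distance $\sup_L|P(L)-P_0(L)|$ must be before some test detects it uniformly from $n$ observations. We assume that $P_0$ has a bounded density on the unit cube, bounded away from zero on a subcube. No smoothness is required. The optimal rate is $\sqrt{\log n/n}$ for $d=2$, $n^{-2/(d+2)}$ for $d=3,4,5$, $n^{-1/4}(\log n)^{-1/8}$ for $d=6$, and $n^{-1/4}$ for all $d\ge7$. Against two-sided alternatives it is $\sqrt{\log n/n}$ for $d=2$ and $n^{-2/(d+2)}$ for all $d\ge3$. For uniform $P_0$ we also show that no test based on the maximum and its location is rate-optimal in any dimension $d\ge2$.

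## 1. Introduction

Consider independent random vectors $X_1,\dots,X_n$ in $I=[0,1)^d$ with common law $P$ and empirical measure $P_n$. A Borel set $L\subseteq\mathbb R^d$ is a *lower set* if $y\in L$ and $x\le y$ (coordinatewise) imply $x\in L$. For a given law $P_0$ we test $H_0:P=P_0$ against

$$H_1:\ P\ne P_0,\quad P(L)\ge P_0(L)\ \text{ for all lower sets }L .$$

This is the usual stochastic order of Lehmann (1955), and for $d=1$ it reads $F\ge F_0$. The Smirnov statistic and the corresponding distance are

$$M_n=\sup_L\{P_n(L)-P_0(L)\},\qquad \Delta(P)=\sup_L|P(L)-P_0(L)| .$$

The first supremum is attained at one of the finitely many lower sets generated by sample points. The intersection of two maximizers is again a maximizer, so there is a smallest one, $\hat L_n$.

On the real line the Smirnov test detects all alternatives with $\Delta(P)\gg n^{-1/2}$, and this order is optimal. Ferger (2022) proposes to gain power in the tails by dividing $M_n$ by $\sqrt{P_0(\hat L_n)(1-P_0(\hat L_n))}$, and derives the exact and asymptotic null distributions of the quotient. We ask by how much the Smirnov test can be improved when $d\ge2$, and whether the location $\hat L_n$ is of any help there.

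For $d\ge2$ the lower sets are not a Donsker class. Put $\tau_n=n^{-1/2}(\log n)^{3/4}$ for $d=2$ and $\tau_n=n^{-1/d}$ for $d\ge3$. If $P=P_0$ is uniform, there are constants $0<c_0<C_0$ such that for large $n$

$$c_0\tau_n\le \mathbb E M_n\le \mathbb E\bar M_n\le C_0\tau_n,\qquad \bar M_n:=\sup_L|P_n(L)-P_0(L)|. \tag{1}$$

See Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989) for $d=2$, and Dudley (1982) and Karp et al. (1984) for $d\ge3$. (The two-sample form, known as upright matching, is equivalent to (1) by symmetrization.) So the Smirnov test detects distances of order $\tau_n$. The following alternatives will turn out to be the hardest ones for an optimal test.

**Example 1.** Let $P_0$ be uniform and $m=d-1$, and write the points of $I$ as $(x,t)$ with $x\in[0,1)^m$. Let $W:[0,1)^m\to[\frac14,\frac34]$ be measurable, and let $\Psi$ be 1-Lipschitz and zero outside $(-\frac14,\frac14)$. Define $P_W$ by its density

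$$p_W(x,t)=1+\Psi'(t-W(x)).$$

If $b_L(x)$ is the length of $\{t\in[0,1):(x,t)\in L\}$, then

$$P_W(L)-P_0(L)=\int\Psi(b_L(x)-W(x))\,dx .$$

Suppose that $W$ is continuous and nonincreasing on a compact set $A$ of volume $|A|>0$. The lower set generated by the graph of $W$ over $A$ has $b_L=W$ on $A$. Hence, if $\Psi(0)=\max|\Psi|>0$,

$$\Delta(P_W)\ge(2|A|-1)\Psi(0);\qquad \text{if also }\Psi\ge0,\text{ then } P_W\in H_1\text{ and }\Delta(P_W)\ge|A|\Psi(0). \tag{2}$$

A nonnegative $\Psi$ of height and width $h$ moves mass of order $h$ across the graph of $W$, by a distance of order $h$.

Here is the heuristic behind our tests. Smoothed at a scale $\ell\ge h$, this perturbation has size $h^2/\ell^2$ on a set of volume $\ell$. A chi-square statistic at that scale therefore has signal-to-noise ratio $nh^4\ell^{(d-6)/2}$. Below dimension six the finest scale is the most informative, and above it the coarsest. In dimension six all scales must be combined. In the plane there is a further effect: $\Delta(P)$ itself can be spread evenly over $\log n$ scales, and we shall need iterated chi-square statistics.

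We also treat the two-sided alternative $H_2:P\neq P_0$. Our assumptions are:

* **(U)** $P_0$ has a density on $I$ bounded by a constant $K$.
* **(L)** $P_0$ has a density that is bounded away from zero on some subcube of $I$.

The problem is invariant under increasing homeomorphisms of the coordinates. Thus (U) and (L) cover independent coordinates with continuous, strictly increasing distribution functions. They also cover all nondegenerate normal laws, by applying the logistic distribution function to each coordinate.

Under (U) and (L) we prove that the smallest distance $\Delta(P)$ that can be detected uniformly on $H_i$ has exact order $r_n^{(i)}$, as given in Table 1. The last column is the exact rate of the Smirnov test for uniform $P_0$. No test based on $(M_n,\hat L_n)$ improves on that rate.

**Table 1.** Detection rates.

| $d$ | one-sided, $r_n^{(1)}$ | two-sided, $r_n^{(2)}$ | Smirnov test, $\tau_n$ |
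|---|---|---|---|
| $2$ | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}(\log n)^{3/4}$ |
| $3,4,5$ | $n^{-2/(d+2)}$ | $n^{-2/(d+2)}$ | $n^{-1/d}$ |
| $6$ | $n^{-1/4}(\log n)^{-1/8}$ | $n^{-1/4}$ | $n^{-1/6}$ |
| $\ge7$ | $n^{-1/4}$ | $n^{-2/(d+2)}$ | $n^{-1/d}$ |

So the order restriction does not change the rate up to dimension five, whereas from dimension seven on it makes the rate independent of $d$. The constants depend on $d$ and have not been optimized.

Comparing one-sided tests by their least power at a given Smirnov distance goes back to Birnbaum (1953) and Chapman (1958). In several dimensions one often passes to a smaller class of sets, such as half-spaces (Davidov and Peddada, 2013), which gives a weaker distance. Work on the full class has concentrated on the size of the null fluctuations, as in (1). Recent refinements for related planar problems are due to Otto et al. (2025) and Cheng et al. (2026). We are not aware of an earlier determination of the optimal testing rate in $\Delta$ for any $d\ge2$.

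Several of our tools have precedents. Quadratic tests and second-moment lower bounds are the standard method of minimax testing (Ingster and Suslina, 2003). Our statistic $T_n$ is a kernel statistic as in Gretton et al. (2012). Multiscale tests for other weak distances appear in Do Ba et al. (2011) and Tang and Yang (2023). The idea of hiding a signal along a path that is random at all scales comes from Arias-Castro et al. (2008), who build on Benjamini et al. (1998). The idea of iterating quadratic forms is due to Chatterjee and Zeitouni (2018), who use it to detect a path of elevated means in Gaussian noise.

The main difficulty under $H_1$ is that mass may only move downwards, so the usual perturbations with independent random signs are not allowed. We obtain the required cancellation from the random position of the surface $W$ alone (Lemmas A.3 and A.4).

Section 2 constructs tests that attain the rates of Table 1. Section 3 shows that no test does better, and treats the tests based on the maximum and its location. The appendix contains two lemmas on lower sets and the constructions of the random surfaces.

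## 2. Tests that attain the optimal rates

In this section (U) holds, and a level $\alpha$ and a power $\beta$ are fixed with $0<\alpha<\beta<1$. We say that a test *attains the rate* $r_n$ on $H_i$ if there are $C_*$ and $n_0$, depending only on $d,K,\alpha,\beta$, such that for $n\ge n_0$:

* its size is at most $\alpha$;
* its power is at least $\beta$ at every $P\in H_i$ with $\Delta(P)\ge C_*r_n$.

We write $\nu=P-P_0$ and $\mathbf 1=(1,\dots,1)$, and $\mathcal D_j$ denotes the half-open dyadic cubes of side $2^{-j}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $K$.

If $z$ is uniform on $I$, the probability that $x$ and $y$ lie in the same cube of $\mathcal D_j+z$ is

$$k_j(x,y)=\prod_{i=1}^d(1-2^j|x_i-y_i|)_+ .$$

In particular $k_j$ is positive semidefinite. Put

$$e_j=\iint k_j\,d\nu\,d\nu,\qquad a_j=\big(2^{j(d-1)}e_j\big)^{1/2}. \tag{3}$$

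For $d\ge3$ let $2^J\le n^{2/(d+2)}<2^{J+1}$. Given weights $\lambda_0,\dots,\lambda_J$, define

$$k=\sum_{j=0}^J\lambda_j2^{jd/2}k_j,\qquad T_n=\frac1{n-1}\sum_{a\ne b}\iint k\;d(\delta_{X_a}-P_0)\,d(\delta_{X_b}-P_0).$$

We use either the *geometric* weights $\lambda_j=2^{(j-J)/4}$ or the *equal* weights $\lambda_j=(J+1)^{-1/2}$.

**Theorem 2.1.** *Let $d\ge3$ and assume (U). With geometric weights and a suitable constant $t$, the test $\{T_n>t\}$ attains the rate $n^{-2/(d+2)}$ on $H_2$, and hence on $H_1$.*

*Proof.* We first show, for both choices of weights and every $P$, that

$$\mathbb ET_n=n\theta,\qquad \operatorname{Var}T_n\le C(1+n\theta)^{3/2},\qquad\text{where }\ \theta=\sum_{j=0}^J\lambda_j2^{jd/2}e_j. \tag{4}$$

The formula for the mean is clear. Write $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ in a Hilbert space, and let $\Sigma$ be the covariance operator of $\Phi(X_1)$. Its Hilbert–Schmidt norm is at most $V:=(\iint k^2dP\,dP)^{1/2}$. The vector $v=\int\Phi\,d\nu$ has squared norm $\theta$. Hoeffding's decomposition gives

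$$\operatorname{Var}T_n=4n\langle\Sigma v,v\rangle+\frac{2n}{n-1}\|\Sigma\|_{HS}^2\le4Vn\theta+4V^2 .$$

For $x,y\in I$ let $j$ be the largest index in $\{0,\dots,J\}$ with $\|x-y\|_\infty<2^{-j}$. Then $k(x,y)\le C\lambda_j2^{jd/2}$, and $k_{j-1}(x,y)\ge2^{-d}$ if $j\ge1$. Consequently

$$k^2\le C\Big(1+\sum_j\lambda_j^22^{jd}k_j\Big).$$

By positive semidefiniteness and (U), $\iint k_j\,dP\,dP\le2K2^{-jd}+2e_j$. Since $\lambda_j\le1$, $\sum\lambda_j^2\le4$ and $2^{Jd/2}\le n$, we get $V^2\le C(1+n\theta)$. This proves (4).

By (4) and Chebyshev's inequality, the size is at most $\alpha$ for $t=\sqrt{C/\alpha}$, and the power is at least $\beta$ once $n\theta$ exceeds a constant.

Now take geometric weights and put $r_n=n^{-2/(d+2)}$. Since $d\ge3$, the Cauchy–Schwarz inequality yields

$$\Big(\sum_{j\le J}a_j\Big)^2\le\theta\sum_{j\le J}\lambda_j^{-1}2^{j(d-2)/2}\le C\theta\,2^{J(d-2)/2}\le Cn\theta\,r_n^2 .$$

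By Lemma A.1(d), $\Delta(P)\le Cr_n(1+\sqrt{n\theta})$. So $n\theta$ is large whenever $\Delta(P)/r_n$ is large. ∎

For ordered alternatives we also use the linear statistic

$$S_n=\sqrt n\int(x_1+\dots+x_d)\,d(P_0-P_n).$$

**Theorem 2.2.** *Assume (U), and let $t$ be a sufficiently large constant.*

*(a) For every $d$, the test $\{S_n>t\}$ attains the rate $n^{-1/4}$ on $H_1$.*

*(b) For $d=6$ and equal weights, the test $\{\max(S_n,T_n)>t\}$ attains the rate $n^{-1/4}(\log n)^{-1/8}$ on $H_1$.*

*Proof.* Let $\mu=-\int(x_1+\dots+x_d)\,d\nu$ and $\Delta=\Delta(P)$. Then $\mathbb ES_n=\sqrt n\mu$ and $\operatorname{Var}S_n\le d^2/4$. Together with (4), this controls the size of both tests. Lemma A.2(a) gives $\mu\ge\Delta^2/(4dK)$, and (a) follows from Chebyshev's inequality.

For (b), let $\Delta\ge C_*n^{-1/4}(\log n)^{-1/8}$ with $C_*\ge1$. If $\mu\ge n^{-1/2}\log n$, then $S_n>t$ with probability tending to one. Otherwise, for large $n$ we have $32\mu/\Delta\le2^{-j}$ for all $j\le J/2$, because $2^J\le n^{1/4}$. For these $j$, Lemma A.2(b) gives

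$$\Delta^2\le C\sum_{i\le j}2^{i-j}\,(2^{-i}a_i).$$

We square, sum over $j\le J/2$ and apply Young's convolution inequality. Since $4^{-i}a_i^2=2^{3i}e_i$ for $d=6$,

$$J\Delta^4\le C\sum_{i\le J}4^{-i}a_i^2=C\sqrt{J+1}\;\theta .$$

Thus $n\theta\ge cC_*^4$, and (4) completes the proof. ∎

It remains to treat the plane, where we use a randomized test. Let $n'=n/4$, and draw two independent Poisson$(n')$ numbers. If their sum exceeds $n$, which has probability $o(1)$, accept $H_0$. Otherwise take two disjoint subsamples of these sizes. Up to an error $o(1)$ in all probabilities, we then observe two independent Poisson processes $\Pi',\Pi''$ of intensity $n'P$. Put

$$Z'=(\Pi'-n'P_0)/\sqrt{n'},\qquad Z''=(\Pi''-n'P_0)/\sqrt{n'} .$$

From now on in this section, $J$ is the largest integer with $4^J\le n'/\log n'$, and only squares inside $I$ are considered. Let $q_0$ be a large multiple of $4$, and let $q$ range over $q_0,2q_0,4q_0,\dots$. For squares $a,b$ and a set $S$ of integers put

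$$\Gamma^S_{ab}=q^{-1/2}\sum_{j\in S}2^j\,1\{a\text{ and }b\text{ lie in the same square of }\mathcal D_j\}.$$

We define statistics $Y_q(B)$, $B\in\mathcal D_q$, from fine to coarse. If $2q\ge J$, let $Y_q=0$. Otherwise let $Y_q=\kappa(F_q+G_q)$, where $\kappa>0$ is a small constant and

$$F_q(B)=\sum_{\substack{a,b\in\mathcal D_J\\ a,b\subseteq B}}\Gamma_{ab}^{(2q,\,4q\wedge J]}Z'(a)Z''(b),\qquad G_q(B)=\sum_{\substack{a\ne b\in\mathcal D_{2q}\\ a,b\subseteq B}}\Gamma_{ab}^{(5q/4,\,3q/2]}\,Y_{2q}(a)Y_{2q}(b).$$

The *iterated test* rejects if one of the following occurs:

1. $\Pi'(a)>8Kn'4^{-J}$ for some $a\in\mathcal D_J$;
2. $\sum_{a\in\mathcal D_{2q_0}}|Z'(a)|>8^{q_0}$;
3. $Y_q(B)>t_q:=2^{-7q/8}$ for some $q$ and some $B\in\mathcal D_q$.

**Theorem 2.3.** *Let $d=2$ and assume (U). For suitable $\kappa=\kappa(K)$ and $q_0=q_0(\alpha,\beta)$, the iterated test attains the rate $\sqrt{\log n/n}$ on $H_2$, and hence on $H_1$.*

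*Proof.* *Step 1: the first two rules.* A Poisson variable of mean at most $s$ exceeds $8s$ with probability at most $e^{-6s}$. Since $Kn'4^{-J}\ge\log n'$, rule 1 has size $o(1)$. If $P(a)>16K4^{-J}$ for some $a\in\mathcal D_J$, rule 1 rejects with probability $1-o(1)$, by Chebyshev's inequality.

For every $P$,

$$\mathbb E\sum_{a\in\mathcal D_{2q_0}}|Z'(a)-\sqrt{n'}\nu(a)|\le\sum_a\sqrt{P(a)}\le4^{q_0}.$$

So rule 2 has size at most $2^{-q_0}$. Its power is at least $1-2^{-q_0}$ if $\sqrt{n'}\sum_a|\nu(a)|>2\cdot8^{q_0}$. We may therefore assume that

$$\max_{a\in\mathcal D_J}P(a)\le16K4^{-J},\qquad \sum_{a\in\mathcal D_{2q_0}}|\nu(a)|\le2\cdot8^{q_0}/\sqrt{n'} . \tag{5}$$

This includes the case $P=P_0$.

*Step 2: fluctuations.* Let $\|\cdot\|$ be the $L^{24}$ norm, and put $y_q(B)=\mathbb EY_q(B)$. For fixed $q$ the variables $Y_q(B)$ are independent, since each depends only on the points in $B$. The matrices $\Gamma$ are positive semidefinite with nonnegative entries. By induction, $\mathbb EF_q$, $\mathbb EG_q$ and $y_q$ are therefore nonnegative.

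Call $q$ *flat* if $y_q(B)\le2t_q$ for all $B\in\mathcal D_q$. We claim that, if $2q,4q,\dots$ are all flat, then

$$\|Y_q(B)-y_q(B)\|\le\tfrac14\big(2^{-q}+2^{-5q/8}\sqrt{y_q(B)}\big). \tag{6}$$

Note that the right side is at most $2^{-q}$ if $q$ is flat too.

We argue by downward induction, the case $2q\ge J$ being trivial. Let $Q$ be $F_q(B)$ or $G_q(B)$, and let $r=J$ or $r=2q$ accordingly. The variables entering $Q$ are independent. After centring, their norms are at most $C2^{-r}$, by (5) or by the induction hypothesis. Counting pairs of squares gives

$$\|\Gamma\|_{HS}^2\le\frac4q\sum_{j\in S}4^j4^{r-q}4^{r-j}\le8\cdot4^{2r-q},\qquad\|\Gamma\|_{op}\le\sum_{j\in S}2^j4^{r-j}\le4^r2^{-5q/4}.$$

Martingale differences satisfy $\|\sum D_i\|^2\le C\sum\|D_i\|^2$ (Burkholder, 1973). Apply this once to the linear part of $Q-\mathbb EQ$ and twice to its quadratic part. With $y$ the vector of means of the input variables, we obtain

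$$\|Q-\mathbb EQ\|\le C\big(4^{-r}\|\Gamma\|_{HS}+2^{-r}|\Gamma y|\big)\le C\big(2^{-q}+2^{-5q/8}\sqrt{y^{\top}\Gamma y}\big). \tag{7}$$

For $G_q$ we have used that deleting the diagonal of $\Gamma$ does not increase $|\Gamma y|$, because $y\ge0$.

For $Q=F_q(B)$ we have $\mathbb EQ=y^\top\Gamma y$. For $Q=G_q(B)$, let $A\in\mathcal D_j$ and $y(A)=\sum_{a\subseteq A}y_a$. Since $2q$ is flat,

$$\sum_{a\ne b;\ a,b\subseteq A}y_ay_b\ge y(A)^2-2t_{2q}\,y(A)\ge\tfrac12y(A)^2-2t_{2q}^2 .$$

Here $t_{2q}^2=2^{-7q/2}$, and $\sum_{j\le3q/2}2^j4^{j-q}\le2\cdot2^{5q/2}$. Hence

$$\mathbb EG_q(B)\ge\tfrac12y^\top\Gamma y-4q^{-1/2}2^{-q}. \tag{8}$$

By (7) and (8), the left side of (6) is at most $C\big(\kappa2^{-q}+\sqrt\kappa\,2^{-5q/8}\sqrt{y_q(B)}\big)$. This proves (6) for small $\kappa$.

*Step 3: the third rule.* Under $H_0$ all $y_q$ vanish. By (6) and Markov's inequality, $\mathbb P(Y_q(B)>t_q)\le2^{-3q}$. So rule 3 has size at most $\sum_q4^q2^{-3q}\le2^{1-q_0}$.

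Suppose that some $q$ is not flat. Take the largest such $q$, and a square $B$ with $y_q(B)>2t_q$. Then (6) gives $\|Y_q(B)-y_q(B)\|\le\frac122^{-q/8}y_q(B)$. So rule 3 rejects with probability at least $1-2^{-3q}$.

Now fix $q_0$ so large that $4\cdot2^{-q_0}\le\min(\alpha,1-\beta)$. It remains to prove that $\Delta(P)\le C\sqrt{\log n/n}$ if (5) holds and every $q$ is flat. From here on, constants may depend on $q_0$.

*Step 4: the flat case.* Fix a lower set $L$. Let $L_j$ be the union of the squares of $\mathcal D_j$ contained in $L$. Let $\partial_j$ be the set of squares of $\mathcal D_j$ that meet both $L$ and its complement. By Lemma A.1(b), $\#\partial_j\le2^{j+1}$. Parents of squares in $\partial_j$ belong to $\partial_{j-1}$. The set $L_j\setminus L_{j-1}$ consists of at most $4\cdot2^j$ children of squares in $\partial_{j-1}$.

Put $z_q=\sqrt q\sum_{B\in\partial_q}y_q(B)$, and let $2q<J$. For $q\le j\le2q$, nonnegativity and the Cauchy–Schwarz inequality give

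$$2^j\sum_{A\in\partial_j}y_{2q}(A)^2\ge\frac12\Big(\sum_{a\in\partial_{2q}}y_{2q}(a)\Big)^2=\frac{z_{2q}^2}{4q}.$$

Sum this over the $q/4$ indices $j\in(5q/4,3q/2]$ and use (8). The result is

$$z_q/\kappa\ge z_{2q}^2/32-8 .$$

Flatness bounds $z_{q_0}$ by a constant. Choose a constant $z\ge z_{q_0}$ with $32(z/\kappa+8)\le z^2$. By induction, $z_q\le z$ for all $q$.

The contribution of $F_q$ to $z_q$ now gives, again by Cauchy–Schwarz,

$$\frac{n'}4\sum_{2q<j\le4q\wedge J}\nu(L_j\setminus L_{j-1})^2\le\sqrt q\sum_{B\in\partial_q}\mathbb EF_q(B)\le\frac z\kappa .$$

The values of $q$ grow geometrically. Together with (5) this yields

$$|\nu(L_J)|\le|\nu(L_{2q_0})|+C\sum_{q<J/2}\sqrt{q/n'}\le C\sqrt{J/n'} .$$

In particular this bound holds for every lower set made of squares of $\mathcal D_J$. Within $I$, any lower set lies between two such sets whose $P_0$-measures differ by at most $2K2^{-J}\le C\sqrt{\log n/n}$. The proof is complete. ∎

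## 3. Power investigations

We first show that the rates of Section 2 cannot be improved.

**Theorem 3.1.** *Let $d\ge2$ and $i\in\{1,2\}$, and assume (L). For every $\varepsilon>0$ there is $c=c(d,P_0,\varepsilon)>0$ such that the following holds for large $n$. Every test of size at most $\alpha$, randomized or not, has power at most $\alpha+\varepsilon$ at some $P\in H_i$ with $\Delta(P)\ge c\,r_n^{(i)}$.*

*Proof.* It suffices to consider uniform $P_0$. Indeed, by (L) we can write $P_0=(1-\pi)P_1+\pi U$, where $\pi>0$ and $U$ is uniform on a subcube. An alternative $U'$ to $U$ gives the alternative $P=(1-\pi)P_1+\pi U'$, with $P-P_0=\pi(U'-U)$. A single randomization turns samples from $U$ and $U'$ into samples from $P_0$ and $P$, respectively.

So let $P_0$ be uniform. Consider $P_W$ from Example 1 with a random $W$, and let $\tilde W$ be an independent copy. With $\hat\Psi(\xi)=\int\Psi(t)e^{-i\xi t}dt$, put

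$$g(\xi)=\frac n{2\pi}\xi^2|\hat\Psi(\xi)|^2,\qquad\rho_g(s)=\int g(\xi)e^{i\xi s}d\xi=n\int\Psi'(t)\Psi'(t+s)\,dt .$$

The chi-square divergence of the mixture $\mathbb EP_W^{\otimes n}$ from $P_0^{\otimes n}$ satisfies

$$1+\chi^2=\mathbb E\Big(\int p_Wp_{\tilde W}\Big)^n\le\mathcal E(g):=\mathbb E\exp\int_{[0,1)^m}\rho_g(W(x)-\tilde W(x))\,dx. \tag{9}$$

It is enough to find $\Psi$ and $W$ such that $\mathcal E(g)\le e^3$, while always $P_W\in H_i$ and $\Delta(P_W)\ge c\,r_n^{(i)}$. To see this, replace $\Psi$ by $s\Psi$ with $0<s<1$. This multiplies $\Delta(P_W)$ by $s$, and Jensen's inequality gives $\chi^2\le e^{3s^2}-1$. The power averaged over $W$ is at most $\alpha+\frac12\sqrt{\chi^2}$, which is less than $\alpha+\varepsilon$ for small $s$.

*The case $d\ge3$, $i=1$.* Let $h=r_n^{(1)}$ and $\Psi(t)=bh\Psi_0(t/h)$, where $b>0$ is a small constant. Here $\Psi_0\ge0$ is smooth and compactly supported, with $\Psi_0(0)=\max\Psi_0>0$. Since $\hat\Psi_0$ decays rapidly,

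$$\int g^2\min(1,|\xi|^{-m})\,d\xi=\frac{b^4n^2h^8}{4\pi^2}\int\xi^4|\hat\Psi_0(h\xi)|^4\min(1,|\xi|^{-m})\,d\xi\le Cb^4n^2h^8\begin{cases}h^{d-6},&d\le5,\\ \log(1/h),&d=6,\\ 1,&d\ge7.\end{cases}$$

In all three cases the right side is at most $Cb^4$. For small $b$, Lemma A.3 provides $W$, and (2) gives $P_W\in H_1$ and $\Delta(P_W)\ge ch$.

*The case $d\ge3$, $i=2$.* Let $h=r_n^{(2)}$. Take for $\Psi_0$ the $m$-th derivative of a smooth bump function, translated and multiplied by $\pm1$ so that $\Psi_0(0)=\max|\Psi_0|$. Then $\int|\xi|^{4-m}|\hat\Psi_0(\xi)|^4d\xi<\infty$. The integral of $g^2$ above is therefore at most $Cb^4n^2h^{d+2}=Cb^4$ for every $d$. Lemma A.3 and (2) apply again.

*The case $d=2$.* Since $H_1\subset H_2$, only $i=1$ needs proof. Let $4^J\le n<4^{J+1}$, let $0<b\le\frac12$, and put

$$\Psi(t)=\frac b{\sqrt{nJ}}\sum_{j=2}^J(1-2^j|t|)_+ .$$

Then $\Psi\ge0$, $|\Psi'|\le1$ and $\Psi(0)\ge cb\sqrt{\log n/n}$. The Fourier transform of the $j$-th summand lies between $0$ and $\min(2^{-j},2^{j+2}\xi^{-2})$. The sum of these bounds is at most $C\min(|\xi|^{-1},2^J\xi^{-2})$. Thus

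$$0\le g(\xi)\le\frac{Cb^2}{J(1+4^{-J}\xi^2)} .$$

For small $b$, Lemma A.4 and (2) finish the proof. ∎

We turn to the tests based on the maximum and its location. They cannot see a rearrangement of the lower tail of size $c\tau_n$, although $\tau_n/r_n^{(i)}\to\infty$ for every $d\ge2$.

**Theorem 3.2.** *Let $d\ge2$ and let $P_0$ be uniform.*

*(a) There are $c>0$ and $P^{(n)}\in H_1$ with $\Delta(P^{(n)})\ge c\tau_n$ such that the total variation distance between the laws of $(M_n,\hat L_n,\bar M_n)$ under $P^{(n)}$ and under $P_0$ tends to zero.*

*(b) The test $\{M_n>2C_0\tau_n\}$ has size tending to zero. Its power tends to one uniformly over all $P\in H_1$ with $\Delta(P)\ge3C_0\tau_n$.*

*Proof.* By the Efron–Stein inequality, $M_n$ and $\bar M_n$ have variance at most $1/n=o(\tau_n^2)$. So by (1), under $H_0$ and with probability tending to one,

$$\tfrac12c_0\tau_n\le M_n\le\bar M_n\le2C_0\tau_n . \tag{10}$$

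Part (b) follows, since $M_n\ge P_n(L)-P_0(L)$ and $\operatorname{Var}P_n(L)\le1/n$ for every $L$.

For (a), let $E=[0,\epsilon]^d$. A lower set that does not contain $E$ is disjoint from $[\epsilon,1)^d$. The complement of $[\epsilon,1)^d$ in $I$ is a disjoint union of $d$ boxes, each of volume at most $\epsilon$.

Let $R$ be one of these boxes, and let $N$ be the number of observations in it. Given $N$, these observations are uniform on $R$, so (10) applies after rescaling. With probability tending to one,

$$\sup_L|(P_n-P_0)(L\cap R)|\le\frac Nn\,2C_0\tau_N+\Big|\frac Nn-|R|\Big|\le3C_0\epsilon^{1-1/d}\tau_n .$$

For a small fixed $\epsilon$ it follows that, with probability tending to one,

$$\sup_{L\not\supseteq E}|P_n(L)-P_0(L)|\le\tfrac18c_0\tau_n . \tag{11}$$

Now replace each observation $X_a\in E$ by $X_a/2$, independently with probability $p=c_0\tau_n/8$. This gives a sample from a law $P^{(n)}\in H_1$. The lower set $\{x\le\epsilon\mathbf 1/2\}$ shows that $\Delta(P^{(n)})\ge p\epsilon^d(1-2^{-d})$.

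The replacement leaves $P_n(L)$ unchanged for every $L\supseteq E$. With probability tending to one at most $2np$ points are moved. In that case the supremum in (11) is at most $\frac38c_0\tau_n$ for the new sample. By (10), only sets containing $E$ then matter for $M_n$ and $\bar M_n$ in either sample. So both samples give the same $M_n$, the same maximizers and the same $\bar M_n$. ∎

## Appendix

For a lower set $L$ and $\ell=2^{-j}$, let $\phi_{L,j}(x)$ be the fraction of the cube $x+[-\ell/2,\ell/2]^d$ that lies in $L$. This function is nonincreasing. Recall $a_j$ from (3).

**Lemma A.1.** *Assume (U), and let $L$ be a lower set.*

*(a) $P_0((L+t\mathbf 1)\setminus L)\le dKt$ for $t\ge0$.*

*(b) In a grid of cubes of side $\ell$, each diagonal $\{B+i\ell\mathbf 1:i\in\mathbb Z\}$ contains at most one cube that meets both $L$ and its complement.*

*(c) $|\int\phi_{L,j}\,d\nu|\le C\sum_{i\le j}a_i$.*

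*(d) $\Delta(P)\le C\sum_{i\le j}a_i+dK2^{-j}$ for every $j\ge0$.*

*Proof.* (a) Shift $L$ by $t$ in one coordinate at a time. Each step adds length at most $t$ on every line in that direction.

(b) If a cube meets $L$, all earlier cubes of its diagonal are contained in $L$.

(c) Let $z$ be uniform on $I$, and let $L^z$ be the union of the cubes of $\mathcal D_j+z$ whose centres lie in $L$. This is a lower set, and $\mathbb P(x\in L^z)=\phi_{L,j}(x)$.

Decompose $L^z$ into maximal cubes from the grids $\mathcal D_i+z$, $0\le i\le j$. For $i\ge1$, the parent of such a cube meets both $L^z$ and its complement. By (b), at most $C2^{i(d-1)}$ of the maximal cubes of level $i$ meet $I$. Therefore

$$|\nu(L^z)|\le C\sum_{i\le j}\Big(2^{i(d-1)}\sum_{B\in\mathcal D_i+z}\nu(B)^2\Big)^{1/2}.$$

The inner sum has expectation $e_i$. Now apply Jensen's inequality.

(d) The functions $\phi^\pm$ belonging to the sets $L\pm\frac\ell2\mathbf 1$ satisfy $1_{L-\ell\mathbf 1}\le\phi^-\le1_L\le\phi^+\le1_{L+\ell\mathbf 1}$. By (a),

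$$\int\phi^-d\nu-dK\ell\le\nu(L)\le\int\phi^+d\nu+dK\ell ,$$

and (c) applies. ∎

**Lemma A.2.** *Assume (U). Let $P\in H_1$, $\Delta=\Delta(P)$ and $\mu=-\int(x_1+\dots+x_d)\,d\nu$.*

*(a) $\mu\ge\Delta^2/(4dK)$.*

*(b) If $2^{-j}\ge32\mu/\Delta$, then $2^j\Delta^2\le C\sum_{i\le j}a_i$.*

*Proof.* By Strassen's (1965) theorem there are $X\sim P$ and $Y\sim P_0$ with $X\le Y$ almost surely. Then $\mu=\mathbb E\|Y-X\|_1$ and $\nu(L)=\mathbb P(X\in L,\,Y\notin L)$.

(a) By Lemma A.1(a), the event $\{X\in L,\ Y\notin L+t\mathbf 1\}$ has probability at least $\nu(L)-dKt$. On this event $\|Y-X\|_\infty>t$. Hence $\mu\ge t(\Delta-dKt)$. Take $t=\Delta/(2dK)$.

(b) Choose $L$ with $\nu(L)\ge\frac34\Delta$, and put $\ell=2^{-j}$ and $\phi=\phi_{L,j}$. Let $\eta>0$. Call $y\in I\setminus L$ *exceptional* if there is $x\in L$ with

$$x\le y,\qquad\|y-x\|_\infty\le\ell/8,\qquad\phi(x)-\phi(y)\le\eta .$$

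We show that the exceptional points lie in a set of volume at most $C\eta\ell$.

The distributional derivatives $\sigma_i=-\partial_i1_L$ are nonnegative measures. For a cube $R$, the Lipschitz function $z\mapsto|L\cap(R+z)|$ has partial derivatives $-\sigma_i(R+z)$ almost everywhere.

Let $B\in\mathcal D_{j+3}$, let $B^*$ be the concentric open cube of side $\ell/2$, and put $s_i=\sigma_i(B^*)$. Then $-\partial_i\phi\ge\ell^{-d}s_i$ almost everywhere on $B^*$. If $y\in B$ is exceptional, the corresponding $x$ lies in $B^*$, so $\sum_i(y_i-x_i)s_i\le\eta\ell^d$. It follows that $y-t\in L$, where $t_i=\min(\ell/8,\eta\ell^d/s_i)$. The set of all $y\in B\setminus L$ with $y-t\in L$ has volume

$$|L\cap(B-t)|-|L\cap B|\le\sum_it_is_i\le d\eta\ell^d .$$

Moreover, $B$ contains exceptional points only if $B^*$ meets both $L$ and its complement. As in Lemma A.1(b), there are at most four such cubes on each diagonal, and so at most $C\ell^{1-d}$ in $I$. This proves the volume bound.

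Take $\eta=c\Delta/\ell$, with $c$ so small that $Y$ is exceptional with probability at most $\Delta/4$. By Markov's inequality, $\mathbb P(\|Y-X\|_\infty>\ell/8)\le8\mu/\ell\le\Delta/4$. So the nonnegative variable $\phi(X)-\phi(Y)$ exceeds $\eta$ with probability at least $\Delta/4$. Thus $\int\phi\,d\nu\ge c\Delta^2/\ell$, and Lemma A.1(c) gives the claim. ∎

In the last two lemmas $g$ is any real, even, integrable function, $\rho_g(s)=\int g(\xi)e^{i\xi s}d\xi$, and $\mathcal E(g)$ is defined by (9).

**Lemma A.3.** *For every $m\ge2$ there is $\varepsilon>0$ with the following property. If*

$$\int g(\xi)^2\min(1,|\xi|^{-m})\,d\xi\le\varepsilon^2,$$

*then there is a random function $W:[0,1)^m\to[\frac14,\frac34]$ with $\mathcal E(g)\le e^3$ that is continuous and nonincreasing on a compact set of volume at least $\frac34$.*

*Proof.* Constants depend only on $m$. The frequencies $|\xi|\le1$ contribute at most $\sqrt2\,\varepsilon\le1$ to $|\rho_g|$. We may therefore assume that $g=0$ on $[-1,1]$, and prove $\mathcal E(g)\le e^2$. Write $\rho=\rho_g$, and choose $N$ with $2^{-Nm}\|\rho\|_\infty\le\varepsilon$.

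*Step 1: the surface.* To every dyadic cube $B\subseteq[0,1)^m$ of level $j\le N$, with lowest corner $c_B$, attach the random affine function

$$\omega_B(x)=\gamma_j\Big(2^{-j}\eta_{B,0}+\sum_{i=1}^m\eta_{B,i}(x_i-c_{B,i})\Big),\qquad\gamma_j=\gamma(j+1)^{-4}.$$

The $\eta_{B,i}$ are independent, with a fixed smooth density supported in $[-1,1]$. Put

$$w=\sum_B\omega_B1_B,\qquad W(x)=\frac58-\frac{x_1+\dots+x_m}{4m}+w(x).$$

Let $A$ consist of the points whose distance from the boundaries of the cubes of level $j$ is at least $2^{-j}/(16m(j+1)^2)$, for every $j\le N$. Then $A$ is compact, and $|A|\ge1-\frac18\sum_j(j+1)^{-2}\ge\frac34$.

The part of $w$ from level $j$ is bounded by $C\gamma_j2^{-j}$, and has slope at most $C\gamma_j$ within each cube. On $A$ it is therefore Lipschitz with constant $C\gamma(j+1)^{-2}$. For a small constant $\gamma$ we conclude that $|w|\le\frac18$ and that $W$ is nonincreasing on $A$.

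*Step 2: a recursion.* Let $\zeta_B=\omega_B-\tilde\omega_B$, so that $W-\tilde W=\sum_B\zeta_B1_B$. Identify an affine function $z(x)=a+\vartheta\cdot x$ with the point $(a,\vartheta)\in\mathbb R^{m+1}$. For $B$ of level $j$, the density of $\zeta_B$ is bounded by $D_j=C2^j\gamma_j^{-m-1}$. Define

$$U_B(z)=\int_B\rho\Big(z(x)+\sum_{B'\subsetneq B}\zeta_{B'}(x)1_{B'}(x)\Big)dx,$$

$$F_B(z)=\mathbb EU_B(z),\qquad R_B(z)=\log\mathbb Ee^{U_B(z)}-F_B(z)\ge0,\qquad V_B(z)=\operatorname{Var}F_B(z+\zeta_B).$$

A translation of $x$ acts on $z$ as a volume-preserving shear. So the following numbers depend only on the level $j$ of $B$:

$$f_j=\sup|F_B|,\qquad\delta_j=\sup R_B,\qquad r_j=2^{jm}\int R_B\,dz,\qquad v_j=2^{jm}\int V_B\,dz .$$

Clearly $\delta_N=r_N=0$. If $B$ has level $j-1$, then $U_B(z)$ is the sum of the independent variables $U_{B'}(z+\zeta_{B'})$ over the $2^m$ children $B'$ of $B$. Hence

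$$R_B(z)=\sum_{B'}\log\mathbb E\exp\big\{F_{B'}(z+\zeta_{B'})-\mathbb EF_{B'}(z+\zeta_{B'})+R_{B'}(z+\zeta_{B'})\big\}.$$

Suppose that $f_j\le1$ and $\delta_j\le1$. Since $e^s\le1+s+2s^2$ for $|s|\le3$,

$$R_B(z)\le\sum_{B'}\big\{(1+4\delta_j)\,\mathbb ER_{B'}(z+\zeta_{B'})+4V_{B'}(z)\big\}.$$

We integrate this over $z$, and separately bound it by using the density of $\zeta_{B'}$. This gives

$$r_{j-1}\le(1+4\delta_j)r_j+4v_j,\qquad\delta_{j-1}\le2^m\big(5D_j2^{-jm}r_j+4f_j^2\big). \tag{12}$$

*Step 3: the terms $v_j$ and $f_j$.* For $x$ in a cube $B$ of level $j$, put $\varphi_j(\xi,x)=\mathbb Ee^{i\xi\zeta_B(x)}$. Let $\psi_j=\varphi_{j+1}\cdots\varphi_N$, with $\psi_N=1$. Then

$$F_B(z)=\int\!\!\int_Bg(\xi)\,\psi_j(\xi,x)\,e^{i\xi z(x)}\,dx\,d\xi . \tag{13}$$

For bounded $H$, substitute $y=\xi x$ and apply Plancherel's theorem in $\mathbb R^{m+1}$. This yields

$$\int\Big|\int\!\!\int_Bg(\xi)H(\xi,x)e^{i\xi z(x)}dx\,d\xi\Big|^2dz=(2\pi)^{m+1}\int\!\!\int_B\frac{g(\xi)^2}{|\xi|^m}|H(\xi,x)|^2dx\,d\xi .$$

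By (13), the choice $H=\psi_j\,(e^{i\xi\zeta_B(x)}-\varphi_j)$ represents $F_B(z+\zeta_B)-\mathbb EF_B(z+\zeta_B)$. For this choice $\mathbb E|H|^2=|\psi_j|^2-|\psi_{j-1}|^2$. The sum over the levels telescopes, and so

$$v:=\sum_{j=1}^Nv_j\le(2\pi)^{m+1}\varepsilon^2 .$$

Let $\chi$ be the characteristic function of $\eta_{B,0}$, which decays rapidly. For $j<N$ we have $|\psi_j(\xi,x)|\le|\chi(\gamma_{j+1}2^{-j-1}\xi)|$. By (13) and the Cauchy–Schwarz inequality,

$$f_j\le2^{-jm}\varepsilon\Big(\int|\xi|^m|\chi(\gamma_{j+1}2^{-j-1}\xi)|^2d\xi\Big)^{1/2}\le C\varepsilon\,2^{-j(m-1)/2}(j+2)^{2(m+1)}.$$

Also $f_N\le\varepsilon$. Since $m\ge2$, we obtain $\sum_jf_j^2\le C\varepsilon^2$ and $\sum_jD_j2^{-jm}\le C$. In particular $f_j\le1$ for all $j$ if $\varepsilon$ is small.

*Step 4: conclusion.* We show by downward induction that $r_j\le8v$ and $\sum_{i\ge j}\delta_i\le\frac18$. This holds for $j=N$. If it holds at all levels from $N$ down to $j$, then (12) applies at these levels. For small $\varepsilon$ it gives

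$$r_{j-1}\le4v\prod_{i\ge j}(1+4\delta_i)\le8v,\qquad\sum_{i\ge j-1}\delta_i\le Cv+C\sum_if_i^2\le C\varepsilon^2\le\tfrac18 .$$

Finally, with $B=[0,1)^m$,

$$\mathcal E(g)=\mathbb E\exp\{F_B(\zeta_B)+R_B(\zeta_B)\}\le e^{f_0+\delta_0}\le e^2 .$$ ∎

For $m=1$ the series in Step 3 diverge. We use instead a Gaussian curve whose slope receives an increment of order $J^{-1/2}$ at each of about $J$ scales, as in Shor's (1986) lower bound. We estimate the moments of its occupation density through conditional variances, in the manner of Berman (1973).

**Lemma A.4.** *Let $m=1$. There is $\varepsilon>0$ such that for every integer $J\ge2$ there is a random continuous function $W:[0,1]\to[\frac14,\frac34]$ with the following properties. It is nonincreasing on a random compact set of length at least $\frac13$, and $\mathcal E(g)\le8$ whenever*

$$0\le g(\xi)\le\frac{\varepsilon}{2\pi J(1+4^{-J}\xi^2)}\quad\text{for all }\xi .$$

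*Proof.* *Step 1: the curve.* Let $B$ range over the dyadic subintervals of $[0,1)$ of levels $0,\dots,J+2$. With independent standard normal variables $\eta$ and $\eta_B$, put

$$w(x)=\frac1{32}\Big(\eta+\frac1{\sqrt{J+3}}\sum_B\eta_B\,|B\cap[0,x]|\Big).$$

By Markov's inequality, the event $\{|w(0)|\le\frac1{16},\ \|w'\|_2\le\frac1{16}\}$ has probability at least $\frac12$. Let $W$ have the law of $\frac58-\frac x4+w(x)$ conditioned on this event. Then $W$ takes values in $[\frac14,\frac34]$.

Let $A$ be the set where $W$ equals its running minimum. On $A$ the function $W$ is nonincreasing, and

$$\tfrac3{16}\le W(0)-\min W\le\int_A|W'|\le\tfrac5{16}|A|^{1/2}.$$

So $|A|\ge\frac13$.

*Step 2: reduction to an occupation density.* Let $u$ be the difference of two independent unconditioned copies of $w$. Then $\mathcal E(g)\le4\,\mathbb E\exp\int_0^1\rho_g(u(x))\,dx$. Put

$$\delta=2^{-J},\qquad p(s)=\frac1{2\delta}e^{-|s|/\delta},\qquad\Lambda=\int_0^1p(u(x))\,dx .$$

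The Fourier transform of $p$ is $(1+\delta^2\xi^2)^{-1}$. All joint characteristic functions of $u$ are positive. Writing the moments as Fourier integrals therefore shows that

$$0\le\mathbb E\Big(\int_0^1\rho_g(u(x))\,dx\Big)^k\le(\varepsilon/J)^k\,\mathbb E\Lambda^k .$$

It suffices to prove

$$\mathbb E\Lambda^k\le k!\,(CJ)^k,\qquad k\ge1, \tag{14}$$

because then $\mathcal E(g)\le4\sum_{k\ge0}(C\varepsilon)^k\le8$ for small $\varepsilon$.

Write $\mathbb E\Lambda^k$ as $k!$ times an integral over $x_1<\dots<x_k$. Split the integral according to the set of indices $i$ with $x_i-x_{i-1}<\delta$. For these indices bound $p(u(x_i))$ by $1/\delta$, and integrate out $x_i$, from right to left. The remaining points are $\delta$-separated. Since $p$ is a probability density,

$$\mathbb E\Lambda^k\le k!\,2^k\max_{1\le r\le k}\mathcal I_r .$$

Here $\mathcal I_r$ is the integral, over $\delta$-separated points $x_1<\dots<x_r$, of the maximum of the joint density of $u(x_1),\dots,u(x_r)$.

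*Step 3: conditional variances.* Consider the gaps $G_i=[x_i,x_{i+1}]$, with lengths $t_i$ that we may assume distinct. The slope of $u$ over $G_i$ is $\Theta_i=(u(x_{i+1})-u(x_i))/t_i$. The *neighbours* of $G_i$ are the nearest longer gap on its left and the nearest longer gap on its right, where these exist. The shorter neighbour is the *parent* of $G_i$, and $T_i$ denotes its length. For the longest gap put $T_i=1$. We claim that

$$\operatorname{Var}\big(\Theta_i\mid\Theta_l:\ t_l>t_i\big)\ge\frac cJ\Big(1+\log\frac{T_i}{t_i}\Big). \tag{15}$$

Up to a factor of order $J^{-1/2}$, $\Theta_i$ is the inner product of a standard normal vector with $s_i=(|B\cap G_i|/t_i)_B$. Hence the conditional variance is at least $cJ^{-1}\langle s_i,e\rangle^2/|e|^2$ for any nonzero vector $e=(e_B)$ orthogonal to all $s_l$ with $t_l>t_i$.

In each gap $G$ choose one of our dyadic intervals $B(G)\subseteq G$ with $|B(G)|\ge|G|/4$. Start with $e_B=1$ for those $B\supseteq B(G_i)$ that have length at most $T_i$, and $e_B=0$ otherwise. The number $N$ of these intervals satisfies $N\ge\max(1,\log_2(T_i/t_i))$. Their total length is at most $2T_i$. None of them reaches beyond a neighbour of $G_i$, so the neighbours are the only longer gaps that they overlap.

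For each neighbour $G$, subtract from $e_{B(G)}$ the amount that makes $\sum_Be_B|B\cap G|=0$. This amount is at most $8$, and the change affects no other gap. The resulting vector $e$ has the required orthogonality. It satisfies $\langle s_i,e\rangle\ge N/4$ and $|e|\le\sqrt N+16$. This proves (15).

*Step 4: integration.* Change variables to the slopes and $u(x_1)$. Condition on the slopes in order of decreasing gap length, and take $u(x_1)$ last. Its conditional variance is bounded below because of the term $\eta$. By (15),

$$\mathcal I_r\le(C\sqrt J)^r\int_{[\delta,1]^{r-1}}\prod_{i=1}^{r-1}\frac{dt_i}{t_i\sqrt{1+\log(T_i/t_i)}} .$$

The parent relation defines a binary tree. Its root is the longest gap, and its two subtrees are built in the same way from the gaps on either side. There are at most $4^r$ such trees. For each of them we integrate from the leaves to the root, using

$$\int_\delta^T\frac{dt}{t\sqrt{1+\log(T/t)}}\le2\sqrt{1+\log(1/\delta)}\le C\sqrt J,\qquad\delta\le T\le1 .$$

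Thus $\mathcal I_r\le(CJ)^r$, which proves (14). ∎
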